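# Sample values and averaged sample solutions of convex Lipschitz risk averse programs in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimization of a real valued law invariant convex risk measure on $L_p$ over a bounded closed convex subset of a separable Banach space, from iid data. The loss is convex and Lipschitz in the decision, with a $p$-integrable bound and Lipschitz constant. We determine the feasible sets on which sample estimates are consistent for all such problems. The sample optimal value is always consistent if and only if the set contains no $\ell_1$-sequence. Sample optimal solutions can fail on every noncompact set. Their average over all subsamples, however, is always asymptotically optimal in mean if and only if the Rademacher averages of the set tend to zero. When they do not, no method is consistent uniformly in the distribution. For the expectation and the Average Value-at-Risk of 1-Lipschitz losses bounded by the diameter of the set, this unregularized average attains the minimax error up to absolute constants, on every such set.

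**Key Words:** law invariant convex risk measures, stochastic programming, sample average approximation, bagging, Rademacher averages, minimax rates.

**Mathematics Subject Classification:** Primary: 90C15, 62F12. Secondary: 46B09, 62C20.

## 1 Introduction

A decision that has to be taken before an uncertain parameter is observed is usually computed from a sample of that parameter. For decisions in a compact subset of $\mathbb R^n$ this practice is justified, also for risk averse objectives, by the consistency theorems of Shapiro [17]. Often, however, the decision is a function, such as a control or a decision rule, and the feasible set is bounded and convex but not compact. One would like to know on which of these sets sampling still works.

Let $X$ be a separable Banach space, $B^*$ the closed unit ball of its dual, and $\mathcal X\subset X$ a bounded closed convex set of diameter $d>0$. By a *risk measure* we mean a functional $\rho:L_p[0,1]\to\mathbb R$, $p\in[1,\infty)$, which is monotone, convex and law invariant, and satisfies $\rho(Z+c)=\rho(Z)+c$ for constants $c$. The basic example is
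$$\mathsf{AVaR}_\alpha(Z)=\inf_{t\in\mathbb R}\{t+(1-\alpha)^{-1}\mathbb E[Z-t]_+\},\qquad \alpha\in[0,1),$$
which is the expectation for $\alpha=0$. For a function $f$ on a probability space $(\Xi,\mathcal F,P)$, we write $\rho_P(f)$ for the value of $\rho$ at the distribution of $f$. With $G_x=G(x,\cdot)$, our problem is
$$\vartheta:=\inf_{x\in\mathcal X}\{g(x):=\rho_P(G_x)\}.\tag{1.1}$$
We call the pair $(G,P)$ a *convex problem* if the following conditions hold.

**(C1)** $G(x,\xi)$ is convex in $x\in\mathcal X$ and measurable in $\xi\in\Xi$.

**(C2)** There is a finite valued $H\in L_p(P)$ with $|G(x,\xi)|\le H(\xi)$ and $|G(x,\xi)-G(y,\xi)|\le H(\xi)\|x-y\|$ for all $x,y,\xi$.

We call $G$ *normalized* if it satisfies (C1), is 1-Lipschitz in $x$, and $|G|\le d$. A problem with bounded $H$ is reduced to this case by dividing $G$ by a constant $c$ and using the risk measure $Z\mapsto\rho(cZ)/c$.

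Let $\xi_1,\dots,\xi_N$ be an iid sample from $P$. For $I\subset\{1,\dots,N\}$ let $P_I$ be the empirical measure of $(\xi_i)_{i\in I}$, and put $\hat g_I(x):=\rho_{P_I}(G_x)$. For $I=\emptyset$ we take the empirical loss to be zero, so that $\hat g_\emptyset\equiv\rho(0)$. The Sample Average Approximation (SAA) of (1.1) corresponds to the full index set, and we denote its optimal value by $\hat\vartheta_N$. The functions $g$ and $\hat g_I$ are continuous. Hence infima can be taken over a countable dense set, and measurable $\varepsilon$-optimal solutions exist for every $\varepsilon>0$.

We also use the following estimator. Fix measurable maps $A_n:\Xi^n\to\mathcal X$, $n\ge0$, which may depend on $N$. Put $x_I:=A_{|I|}((\xi_i)_{i\in I})$ and
$$\bar x_N:=2^{-N}\sum_{I\subset\{1,\dots,N\}}x_I .\tag{1.2}$$
If every $A_n$ returns an $\varepsilon$-optimal solution of the SAA problem built from its arguments, we call $\bar x_N$ an *averaged $\varepsilon$-solution*. Nothing is assumed about which solutions are selected. This is a form of Breiman's bagging [4]. Its accuracy is governed by the Rademacher averages
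$$R_n:=\sup_{s_1,\dots,s_n\in B^*}\ \mathbb E\,\sup_{x\in\mathcal X}\frac1n\sum_{i=1}^n\sigma_i\langle s_i,x\rangle ,\tag{1.3}$$
where the $\sigma_i$ are independent uniform signs.

Our aim is to find the exact conditions that replace compactness. In Section 2 we show that $\hat\vartheta_N$ is consistent for all convex problems if and only if $\mathcal X$ contains no $\ell_1$-sequence. We also note that SAA solutions can fail on every noncompact $\mathcal X$. The main results, in Sections 3 and 4, show that averaging repairs this failure exactly when $R_N\to0$. For normalized losses the averaged solution has, up to absolute constants, the smallest possible worst case error. This error is of order $R_N$ for the expectation and of order $R_{\lfloor(1-\alpha)N\rfloor}$ for $\mathsf{AVaR}_\alpha$.

We recall three facts about risk measures. For bounded $Z$ with quantile function $F_Z^{-1}$, and $a\in[0,1]$, put
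$$M_a(Z):=\int_{1-a}^1F_Z^{-1}(u)\,du=\min_t\{at+\mathbb E[Z-t]_+\}.\tag{1.4}$$
If $|Z|\le d$, the minimum is attained in $[-d,d]$.

**(F1)** $\rho$ is continuous in the norm of $L_p$ [15].

**(F2)** For $f\in L_p(P)$, the sample estimate of $\rho_P(f)$ converges to $\rho_P(f)$ with probability one (w.p.1). This holds for iid samples [17, Theorem 2.1] and for stationary ergodic ones [11, Theorem 2.6].

**(F3)** If $Z,Z'$ are bounded and $M_a(Z)\le M_a(Z')$ for all $a$, then $\rho(Z)\le\rho(Z')$. In particular, $\rho(Z)\ge\rho(0)+\mathbb EZ$ [9, Section 4.5].

Finally, suppose $|Z|,|Z'|\le H\in L_p$ and $\lambda\in(0,1)$. Writing $Z=(1-\lambda)Z'+\lambda(Z'+(Z-Z')/\lambda)$, and then exchanging $Z$ and $Z'$, we get
$$|\rho(Z)-\rho(Z')|\le\lambda\big[\rho(H+|Z-Z'|/\lambda)-\rho(-H)\big].\tag{1.5}$$
By (F1), it follows that $\rho$ is uniformly continuous on $\{Z:|Z|\le H\}$.

## 2 Law of Large Numbers for optimal values of convex risk averse programs

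A bounded sequence $(x_n)$ is an *$\ell_1$-sequence* if there is $\delta>0$ such that $\|\sum c_nx_n\|\ge\delta\sum|c_n|$ for all finitely supported $(c_n)$.

We need the following part of van Handel [24, Theorem 1.3]. Consider a uniformly bounded class of Borel functions on a Polish space which has a countable subset dense for pointwise convergence. Call a sequence $(f_n)$ *independent* if there are $\beta<\beta'$ such that, for every $A\subset\mathbb N$, some point satisfies $f_n<\beta$ for all $n\in A$ and $f_n>\beta'$ for all $n\notin A$. If the class contains no independent sequence, then for every probability measure $\mu$ and every $\eta>0$ it is covered by finitely many measurable brackets $\{f:f^-\le f\le f^+\}$ with $\int(f^+-f^-)\,d\mu\le\eta$.

**Theorem 2.1** *Let $\rho$ be a risk measure. Then $\hat\vartheta_N\to\vartheta$ w.p.1 for every convex problem on $\mathcal X$ if and only if $\mathcal X$ contains no $\ell_1$-sequence. In that case the convergence also holds for stationary ergodic samples.*

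**Proof.** Suppose $(x_n)\subset\mathcal X$ is an $\ell_1$-sequence with constant $\delta$. Let $\Xi$ be the set of nonconstant 0-1 sequences, with the fair coin measure. Put
$$K_\xi:=\operatorname{conv}\{x_n:\xi(n)=1\},\qquad G(x,\xi):=\operatorname{dist}(x,K_\xi).$$
This $G$ is normalized; measurability follows by using rational convex combinations. The sets $K_\xi$ and $K_{1-\xi}$ are at distance at least $2\delta$. Hence $\mathbb EG_x\ge\delta$ for every $x$, and $\vartheta\ge\rho(0)+\delta$ by (F3). On the other hand, w.p.1 some $n$ has $\xi_1(n)=\dots=\xi_N(n)=1$. Therefore $\hat\vartheta_N=\rho(0)$ for all $N$.

Now suppose that $\mathcal X$ contains no $\ell_1$-sequence. By (F2), $\limsup\hat\vartheta_N\le\vartheta$ w.p.1. For the reverse inequality we first construct an affine minorant of $G$ with the same optimal value. We may assume $H\ge1$.

In $L_p(P)$, the open convex set $\{Z:\rho_P(Z)<\vartheta\}$ is disjoint from the convex set $\{Z:Z\ge G_x\text{ for some }x\in\mathcal X\}$. Separating them gives $\zeta\in L_p(P)^*$ and $c\in\mathbb R$ such that
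$$\mathbb E[\zeta G_x]\ge c\ \text{ for all }x\in\mathcal X,\qquad \mathbb E[\zeta Z]\ge c\ \Longrightarrow\ \rho_P(Z)\ge\vartheta .\tag{2.1}$$
Since the second set is closed under adding nonnegative functions, $\zeta\ge0$.

Extend $G(\cdot,\xi)$ to $X$ by infimal convolution with $H(\xi)\|\cdot\|$, and let $\nu$ be the finite measure $\zeta H\,dP$. The functional $\Phi(v):=\mathbb E[\zeta(\xi)G(v(\xi),\xi)]$ is convex and 1-Lipschitz on the Bochner space $L_1(\nu;X)$. It is at least $c$ on the constant functions with values in $\mathcal X$. By the Hahn-Banach sandwich theorem there is a continuous affine $\Lambda\le\Phi$ which is at least $c$ on these constants. Its linear part has norm at most one. Since $X$ is separable,
$$\Lambda(v)=\Lambda(0)+\int\langle w,v\rangle\,d\nu$$
for some weak* measurable $w:\Xi\to B^*$. Define
$$b(\xi):=\inf_{x\in\mathcal X}\{G(x,\xi)-H(\xi)\langle w(\xi),x\rangle\},\qquad L_x:=b+H\langle w,x\rangle .$$
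Then $L_x\le G_x$, and $|b|$ is bounded by a multiple of $H$. The infimum defining $b$ is attained to any accuracy by a countably valued measurable $v:\Xi\to\mathcal X$. Thus $\Lambda\le\Phi$ gives $\mathbb E[\zeta b]\ge\Lambda(0)$. Consequently $\mathbb E[\zeta L_x]\ge\Lambda(x)\ge c$, and by (2.1)
$$\rho_P(L_x)\ge\vartheta\quad\text{for all }x\in\mathcal X.\tag{2.2}$$

Consider the functions $\langle\cdot,x\rangle$, $x\in\mathcal X$, on the weak* compact metrizable space $B^*$. They are uniformly bounded and have a countable pointwise dense subset. Suppose a sequence $\langle\cdot,x_n\rangle$ were independent. For any finitely supported $(c_n)$, two opposite patterns would give $s,s'\in B^*$ with $\langle s-s',\sum c_nx_n\rangle\ge(\beta'-\beta)\sum|c_n|$. Then $(x_n)$ would be an $\ell_1$-sequence. So the quoted theorem applies.

Take $\mu$ to be the image of $H^p\,dP/\mathbb EH^p$ under $w$. Keep only nonempty brackets $[f_j^-,f_j^+]$, and truncate them at $\pm\kappa$, where $\kappa:=\sup_{\mathcal X}\|x\|$. Put $l_j:=b+Hf_j^-(w)$. If $\langle\cdot,x\rangle$ lies in the $j$-th bracket, then
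$$l_j\le L_x\le G_x,\qquad \|L_x-l_j\|_p^p\le(2\kappa)^{p-1}\eta\,\mathbb EH^p .$$
All $l_j$ and $L_x$ are bounded by one multiple of $H$. Given $\varepsilon>0$, (1.5) and (2.2) therefore yield $\min_j\rho_P(l_j)\ge\vartheta-\varepsilon$ for small $\eta$. Applying (F2) to the finitely many $l_j$, we obtain $\liminf\hat\vartheta_N\ge\vartheta-\varepsilon$ w.p.1. ∎

By Rosenthal's theorem [14], the condition of Theorem 2.1 says that every sequence in $\mathcal X$ has a weakly Cauchy subsequence. It holds for weakly compact sets and for the unit ball of $c_0$. It fails for the unit balls of $L_1[0,1]$ and $C[0,1]$.

The epiconvergence approach of [2, 17] needs some compactness to control optimal values. Milz and Surowiec [13] extended it to risk averse, possibly nonconvex, problems in reflexive spaces in which the loss depends on $x$ through a completely continuous operator. The link between $\ell_1$-sequences and uniform laws of large numbers goes back to Talagrand [23]. Comparison with an affine minorant was used for finite dimensional risk neutral problems by Carmon, Livni and Yehudayoff [5].

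For solutions the situation is worse. The next statement adapts the Hilbert space example of Shalev-Shwartz, Shamir, Srebro and Sridharan [16].

**Proposition 2.1** *If $\mathcal X$ is not compact, there are a convex problem, $c>0$, and exact SAA solutions $\hat x_N$ with $g(\hat x_N)\ge\vartheta+c/2$ w.p.1 for all $N$.*

**Proof.** By the selection theorems for basic sequences [1, Section 1.5], there are $x_n\in\mathcal X$ and $z\in X$ such that $(x_n-z)$ is basic and bounded away from zero. Hence there are $s_n\in B^*$ and $c>0$ with $\langle s_n,x_m-z\rangle=c\,\mathbf 1_{\{n=m\}}$. For a fair coin sequence $\xi$ put
$$G(x,\xi):=\sup_{n\ge2}\xi(n)[\langle s_n,x-z\rangle]_+ .$$
Then $G(x_1,\cdot)=0$, so $\vartheta=\rho(0)$. Take the first $n\ge2$ with $\xi_1(n)=\dots=\xi_N(n)=0$. The point $x_n$ solves the SAA problem, and $g(x_n)\ge\rho(0)+c/2$ by (F3). ∎

## 3 Error bounds for averaged sample solutions

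Write $r_n:=nR_n$, $r_0:=0$, and $S(s_1,\dots,s_n):=\mathbb E\sup_{x\in\mathcal X}\sum_i\sigma_i\langle s_i,x\rangle$. Clearly $r_n$ is nondecreasing and subadditive, and $R_1=d/2$. The identity $\sum_{i\le n+1}=n^{-1}\sum_{j\le n+1}\sum_{i\ne j}$ shows that $R_n$ is nonincreasing.

**Lemma 3.1** *If $\|s_i\|^2\le m_i$ for positive integers $m_i$, then $S(s_1,\dots,s_n)\le\sqrt2\,r_{m_1+\dots+m_n}$. In particular,*
$$R_{mn}\ge R_n/\sqrt{2m},\qquad d/\sqrt n\le3R_n .\tag{3.1}$$

**Proof.** Use $m_i$ copies of $s_i/\sqrt{m_i}$ in (1.3), and let $W_i$ be the sum of the corresponding signs. The vector $(W_i)$ is distributed as $(\sigma_i|W_i|)$ with fresh independent signs $\sigma_i$. Jensen's inequality gives
$$r_{m_1+\dots+m_n}\ge S(c_1s_1,\dots,c_ns_n),\qquad c_i:=\mathbb E|W_i|/\sqrt{m_i}.$$
By Khintchine's inequality with the best constant [22], $c_i\ge1/\sqrt2$. The right side is convex and even in each $c_i$, hence nondecreasing for $c_i\ge0$. This proves the first assertion. Taking all $m_i=m$ gives the first inequality of (3.1), and the second follows from it since $R_1=d/2$. ∎

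**Lemma 3.2** *Let $u:\{-1,1\}^n\to\mathcal X$ be any map, and $u_i:=\mathbb E[\sigma_iu(\sigma)]$. Then*
$$\sum_{i\in J}\|u_i\|\le r_{|J|}\ \text{ for all }J\subset\{1,\dots,n\},\qquad \sum_{i=1}^n\|u_i\|^2\le8nR_n^2 .$$

**Proof.** For any functionals $s_i$,
$$\sum_i\langle s_i,u_i\rangle=\mathbb E\sum_i\sigma_i\langle s_i,u(\sigma)\rangle\le S(s_1,\dots,s_n).$$
Taking $s_i\in B^*$ norming $u_i$ for $i\in J$, and $s_i=0$ otherwise, gives the first bound. For the second, let $\beta^2:=n^{-1}\sum\|u_i\|^2$ and assume $\beta>0$. Choose $s_i$ with $\|s_i\|=\|u_i\|/\beta$ and $\langle s_i,u_i\rangle=\|u_i\|^2/\beta$. The integers $m_i:=\lfloor\|s_i\|^2\rfloor+1$ sum to at most $2n$. By Lemma 3.1, $n\beta\le\sqrt2\,r_{2n}\le2\sqrt2\,nR_n$. ∎

Given a sample of size $n$, identify $\sigma$ with $I=\{i:\sigma_i=1\}$, and apply Lemma 3.2 to $u(\sigma):=x_I$. Let $\mathbb E_\sigma$ denote averaging over $I$ with the sample fixed. The point $\bar x_n-u_i$ is the average of the $x_I$ with $i\notin I$, that is, the estimator (1.2) computed without $\xi_i$. The point $\bar x_n+u_i$ is the average of the $x_I$ with $i\in I$. Hence, by convexity,
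$$G(\bar x_n+u_i,\xi_i)\le2\,\mathbb E_\sigma\big[\mathbf 1_{\{i\in I\}}G(x_I,\xi_i)\big].\tag{3.2}$$

**Theorem 3.1** *Let $G$ be normalized, $P$ arbitrary, and $\bar x_N$ an averaged $\varepsilon$-solution.*

(a) *If $\rho$ is the expectation, then $\mathbb Eg(\bar x_N)-\vartheta\le\varepsilon+2R_N$.*

(b) *If $\rho=\mathsf{AVaR}_\alpha$ and $k:=\lfloor(1-\alpha)N\rfloor\ge1$, then $\mathbb Eg(\bar x_N)-\vartheta\le\varepsilon+22R_k$.*

(c) *For $\rho$ and $k$ as in* (b), *including $\alpha=0$,*
$$\sup_G\ \inf_{\tilde x_N}\ \sup_P\ \{\mathbb Eg(\tilde x_N)-\vartheta\}\ge R_k/24,$$
*where $G$ ranges over normalized losses and $\tilde x_N$ over all measurable maps $\Xi^N\to\mathcal X$.*

**Proof.** (a) Use a sample of size $n=N+1$, and fix $x\in\mathcal X$. By the Lipschitz property, (3.2) and Lemma 3.2,
$$\sum_{i=1}^nG(\bar x_n-u_i,\xi_i)\le2\,\mathbb E_\sigma\sum_{i\in I}G(x_I,\xi_i)+2r_n\le\sum_{i=1}^n\big(G(x,\xi_i)+\varepsilon\big)+2r_n .$$
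The second inequality uses $\varepsilon$-optimality of $x_I$. The point $\bar x_n-u_i$ is independent of $\xi_i$ and distributed as $\bar x_N$. Taking expectations and dividing by $n$ proves (a).

(b) Put $a:=1-\alpha$ and $f(x,t,\xi):=t+a^{-1}[G(x,\xi)-t]_+$. This function is convex in $(x,t)$. Again let $n=N+1$. Let $t_I\in[-d,d]$ be the smallest minimizer in $[-d,d]$ of $t\mapsto\sum_{i\in I}f(x_I,t,\xi_i)$. Put
$$\bar t:=\mathbb E_\sigma t_I,\qquad v_i:=\mathbb E_\sigma[\sigma_it_I],\qquad e_i:=2\|u_i\|+2|v_i|,\qquad\tau:=8R_k .$$
As in (a), convexity and $\varepsilon$-optimality give, for every fixed $(x,t)$,
$$\sum_if(\bar x_n+u_i,\bar t+v_i,\xi_i)\le\sum_i\big(f(x,t,\xi_i)+\varepsilon\big).\tag{3.3}$$
Moreover,
$$f(\bar x_n-u_i,\bar t-v_i+\tau,\xi_i)\le f(\bar x_n+u_i,\bar t+v_i,\xi_i)+\tau+2|v_i|+a^{-1}[e_i-\tau]_+ .\tag{3.4}$$

By Bessel's inequality, $\sum v_i^2\le d^2$. With (3.1) and Lemma 3.2 this gives, for every index set $J$,
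$$\sum_{i\in J}|v_i|\le d\sqrt{|J|}\le3r_{|J|},\qquad\sum_{i\in J}e_i\le8r_{|J|}.$$
Thus $\sum_{i\in J}(e_i-\tau)$ is nonpositive if $|J|\ge k$, and is at most $8r_k=k\tau$ otherwise. Hence $\sum_i[e_i-\tau]_+\le an\tau$. The average over $i$ of the last three terms of (3.4) is therefore at most $2\tau+6R_n\le22R_k$.

The pair $(\bar x_n-u_i,\bar t-v_i)$ does not depend on $\xi_i$. So the left side of (3.4) has expectation at least $\mathbb Eg(\bar x_N)$. Combining this with (3.3) and minimizing over $(x,t)$ proves (b).

(c) Let $m:=72k$ and $s_1,\dots,s_m\in B^*$. Let $c_j$ be the midpoint of the range of $s_j$ on $\mathcal X$. The scenarios are the pairs $(j,\pm1)$ and one further point $*$, with
$$G(x,(j,\pm1)):=\pm(\langle s_j,x\rangle-c_j),\qquad G(x,*):=-d .$$
This loss is normalized. For $\theta\in\{-1,1\}^m$, let $P_\theta$ give mass $a/m$ to each $(j,\theta_j)$ and mass $1-a$ to $*$. Then
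$$g(x)=m^{-1}\sum_j\theta_j(\langle s_j,x\rangle-c_j).$$
Draw $\theta$ uniformly. The mean of $\vartheta$ is $-S(s_1,\dots,s_m)/m$.

The set $J$ of indices occurring in the sample is independent of $\theta$, and $\mathbb E|J|\le aN\le2k$. Condition on $J$. The terms of $g(\tilde x_N)$ with $j\notin J$ have mean zero, and the remaining terms have total mean at least $-r_{|J|}/m$. By subadditivity, $\mathbb Er_{|J|}\le\mathbb E(|J|/k+1)r_k\le3r_k$. So the mean error is at least $S(s_1,\dots,s_m)/m-R_k/24$. The supremum of the first term is $R_m$, and $R_m\ge R_k/12$ by (3.1). ∎

A general risk measure is not a minimum of expectations, so this argument does not apply to it. We control the whole loss distribution instead. Define
$$\omega(\delta):=\sup\{\rho(Z)-\rho(Z'):\ |Z|,|Z'|\le d,\ \mathbb E|Z-Z'|\le\delta\}.$$
By (1.5), $\omega(\delta)\to0$ as $\delta\downarrow0$. Subdividing the segment from $Z'$ to $Z$ shows that
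$$\omega(\delta')\le(1+\delta'/\delta)\,\omega(\delta),\qquad\delta>0,\ \delta'\ge0 .\tag{3.5}$$

**Theorem 3.2** *Let $\rho$ be any risk measure, $G$ normalized, and $P$ arbitrary. Let $\bar x_N$ be given by* (1.2) *with arbitrary measurable maps $A_n$, and put $\bar\varepsilon:=\mathbb E\,\mathbb E_\sigma[\hat g_I(x_I)-\inf_{\mathcal X}\hat g_I]$. Then*
$$\mathbb Eg(\bar x_N)-\vartheta\le\bar\varepsilon+71\,\omega(\delta_N),\qquad\delta_N:=R_N\log_2(d/R_N).$$

**Proof.** Note that $\delta_N\ge R_N$. We first observe that, for $|Z|,|Z'|\le d$ and $\delta\ge0$,
$$M_a(Z)\le M_a(Z')+\delta\ \text{ for all }a\quad\Longrightarrow\quad\rho(Z)\le\rho(Z')+\omega(\delta).\tag{3.6}$$
Indeed, obtain $Y$ by raising $F_{Z'}^{-1}$ to the value $d$ on $(1-b,1)$, where $b\in[0,1]$ is the largest number for which the integral increases by at most $\delta$. Then $M_a(Y)=ad$ for $a\le b$, and $M_a(Y)=M_a(Z')+\delta$ for $a>b$. By (F3), $\rho(Z)\le\rho(Y)\le\rho(Z')+\omega(\delta)$.

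*Step 1: the losses of $\bar x_N$ on the sample.* Fix the sample. Let $\hat Z$ have the empirical distribution of $G(\bar x_N,\xi_i)$, $i\le N$. Let $Z_I$ have the empirical distribution of $G(x_I,\xi_i)$, $i\in I$, with $Z_\emptyset=0$. Put $Z':=\mathbb E_\sigma F_{Z_I}^{-1}$. Then $M_a(Z')=\mathbb E_\sigma M_a(Z_I)$, and convexity of $\rho$ gives $\rho(Z')\le\mathbb E_\sigma\hat g_I(x_I)$.

Let $a=j/N$, and let $J$ index the $j$ largest of the numbers $G(\bar x_N,\xi_i)$. By (3.2) and Lemma 3.2,
$$M_a(\hat Z)\le R_N+\mathbb E_\sigma\frac2N\sum_{i\in I\cap J}G(x_I,\xi_i).$$
If $t\in[-d,d]$ attains the minimum in (1.4) for $Z_I$, then
$$\frac2N\sum_{i\in I\cap J}G(x_I,\xi_i)\le\frac{2|I\cap J|}N\,t+\frac{2|I|}N\,\mathbb E[Z_I-t]_+\le M_a(Z_I)+\frac dN\Big|\sum_{i\in J}\sigma_i\Big|+\frac{2d}N\Big|\sum_{i\le N}\sigma_i\Big| .$$
Consequently,
$$M_a(\hat Z)\le M_a(Z')+R_N+3d/\sqrt N\le M_a(Z')+10R_N .\tag{3.7}$$
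The left side is linear between the points $j/N$ and the right side is concave in $a$. So (3.7) holds for all $a\in[0,1]$.

*Step 2: passage from the sample to $P$.* Define
$$\Delta(t):=\frac1N\sum_{i=1}^N[G(\bar x_N,\xi_i)-t]_+-\int[G(\bar x_N,\xi)-t]_+\,dP(\xi),\qquad\Gamma:=\sup_{|t|\le d}|\Delta(t)| .$$
We show that $\mathbb E\Gamma\le53\,\delta_N$.

Let $\Psi$ be a 1-Lipschitz map from $[-d,d]$ to a Euclidean space, with $|\Psi|\le\beta$. The function $\psi(x,\xi):=\Psi(G(x,\xi))-\int\Psi(G_x)\,dP$ is 2-Lipschitz in $x$. We claim that
$$\mathbb E\Big|\frac1N\sum_i\psi(\bar x_N,\xi_i)\Big|\le\frac\beta{\sqrt N}+10R_N .\tag{3.8}$$
Let $x^i$ be the estimator (1.2) computed without $\xi_i$, and $x^{ij}$ the one computed without $\xi_i$ and $\xi_j$. Put $h_i:=\psi(x^i,\xi_i)$ and $h_{ij}:=\psi(x^{ij},\xi_i)$. By Lemma 3.2, replacing each $\psi(\bar x_N,\xi_i)$ by $h_i$ changes the average by at most $2R_N$.

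Both $h_i$ and $h_{ij}$ have mean zero given the observations other than $\xi_i$, and $h_{ji}$ does not depend on $\xi_i$. Hence, for $i\ne j$,
$$\mathbb E\langle h_i,h_j\rangle=\mathbb E\langle h_i-h_{ij},h_j-h_{ji}\rangle\le2\,\mathbb E\|x^i-x^{ij}\|^2+2\,\mathbb E\|x^j-x^{ij}\|^2 .$$
For $N\ge2$, Lemma 3.2 applied to the sample without $\xi_i$ gives
$$\sum_{j\ne i}\|x^i-x^{ij}\|^2\le8r_{N-1}^2/(N-1)\le16r_N^2/N .$$
Also $\mathbb E|h_i|^2\le\beta^2$. Thus $\mathbb E|\sum_ih_i|^2\le N\beta^2+64r_N^2$, which proves (3.8).

Now divide $[-d,d]$ into $2^l$ equal intervals. Let $\Psi_l(z)$ be the vector of the lengths of their intersections with $[-d,z]$. This map is 1-Lipschitz and $|\Psi_l|\le2d\,2^{-l/2}$. Put $m:=\lceil\log_2(d/R_N)\rceil$. If $t$ is a grid point of level $m$, then $[t,d]$ is a union of nonoverlapping intervals, at most one from each level $l\le m$. So $[z-t]_+$ is a sum of at most one coordinate of each $\Psi_l(z)$. Since $\Delta$ is 1-Lipschitz, (3.8) and (3.1) give
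$$\mathbb E\Gamma\le7d/\sqrt N+10(m+1)R_N+2d\,2^{-m}\le(21+30+2)\,\delta_N .$$

*Step 3: conclusion.* By (1.4) and (3.7), the distribution of $G(\bar x_N,\cdot)$ under $P$ has $M_a$ at most $M_a(Z')+10R_N+\Gamma$, for every $a$. By (3.6) and (3.5),
$$\mathbb Eg(\bar x_N)\le\mathbb E\,\mathbb E_\sigma\hat g_I(x_I)+64\,\omega(\delta_N)\le\mathbb E\,\mathbb E_\sigma\hat g_I(x)+\bar\varepsilon+64\,\omega(\delta_N)$$
for every fixed $x\in\mathcal X$.

Let $D$ be the $L_1$ distance between the quantile functions of $G_x$ under $P_I$ and under $P$, with the zero loss used for $I=\emptyset$. It equals the $L_1$ distance between the distribution functions. Given $I$, its mean is at most $d/\sqrt{\max(|I|,1)}\le d\sqrt{2/(|I|+1)}$. Since $\mathbb E_\sigma(|I|+1)^{-1}\le2/(N+1)$, its overall mean is at most $2d/\sqrt N\le6R_N$. Now $\hat g_I(x)\le g(x)+\omega(D)$, so (3.5) gives $\mathbb E\,\mathbb E_\sigma\hat g_I(x)\le g(x)+7\omega(\delta_N)$. Minimizing over $x$ completes the proof. ∎

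If $\rho$ is positively homogeneous and finite on $L_1$, then $\omega(\delta)=O(\delta)$. For exact solutions Theorem 3.2 then gives the error $O(R_N\log N)$. We do not claim that the bound is sharp for every risk measure.

For risk neutral problems on Euclidean balls, the sample size needed by an arbitrary SAA solution grows linearly with the dimension [5, 7]. The usual remedies are strongly convex regularization [16] and mirror descent [20]. These require a uniformly convex function adapted to the feasible set. Lower bounds in terms of Rademacher averages, and their comparison with mirror descent, appear in Sridharan [21]. To our knowledge, a matching upper bound for arbitrary $\mathcal X$ is new even for the expectation. The estimator (1.2) does not involve the norm, so it satisfies our bounds for all admissible norms at once.

Soloff, Barber and Willett [18, 19] showed that bagging stabilizes arbitrary bounded algorithms, including vector valued ones. Lemma 3.2 is a result of this kind, proved by the duality familiar from the theory of type and cotype [6]. The passage from stability to generalization follows Bousquet and Elisseeff [3], and the covariance computation behind (3.8) follows Feldman and Vondrák [8]. Optimality of bagging in realizable binary classification is due to Larsen [12].

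## 4 Convergence of averaged solutions of risk averse stochastic programs

We now return to unbounded losses and identify the exact range of the method.

**Theorem 4.1** *Let $\rho$ be a risk measure. The following are equivalent.*

(i) *$R_N\to0$.*

(ii) *For every convex problem on $\mathcal X$ and all averaged $\varepsilon_N$-solutions with $\varepsilon_N\to0$, we have $\mathbb E|g(\bar x_N)-\vartheta|\to0$.*

(iii) *For every normalized $G$ there are estimators $\tilde x_N$ with $\sup_P\{\mathbb Eg(\tilde x_N)-\vartheta\}\to0$.*

**Proof.** Assume (i). Then $\delta_N\to0$, and Theorem 3.2 gives (iii).

To prove (ii), fix $\eta>0$. Put $G':=G\,\mathbf 1_{\{H\le K\}}$, and let $g'$ and $\vartheta'$ be the corresponding objective and optimal value. By (1.5), for $Q=P$ and $Q=P_I$,
$$\sup_{x\in\mathcal X}|\rho_Q(G_x)-\rho_Q(G'_x)|\le e(Q):=\lambda\big[\rho_Q(H+\lambda^{-1}H\mathbf 1_{\{H>K\}})-\rho_Q(-H)\big].$$
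By (F1) we can choose first $\lambda$ and then $K$ so that $e(P)<\eta$. Since $|I|\to\infty$ in probability, (F2) shows that $e(P_I)<\eta$ with probability tending to one. On that event $x_I$ is $(\varepsilon_N+2\eta)$-optimal for the subsample problem with loss $G'$. It is always $2K$-optimal for that problem. After rescaling, Theorem 3.2 gives $\limsup\{\mathbb Eg'(\bar x_N)-\vartheta'\}\le2\eta$. Hence $\limsup\{\mathbb Eg(\bar x_N)-\vartheta\}\le4\eta$. As $g\ge\vartheta$, this proves (ii).

For the converses, suppose $R:=\inf_NR_N>0$, and put $\gamma:=R/4$. Call $Y\subset\mathcal X$ *rich* if for every $m$ there are $s_1,\dots,s_m\in B^*$, levels $t_1,\dots,t_m$, and points $x_\theta\in Y$, $\theta\in\{-1,1\}^m$, such that
$$\theta_j(\langle s_j,x_\theta\rangle-t_j)\ge\gamma\quad\text{for all }j\text{ and }\theta .\tag{4.1}$$
The next lemma is a version of the known relation between Rademacher averages and shattering. Convexity allows a short proof.

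**Lemma 4.1** *The set $\mathcal X$ is rich. If a rich set is a finite union of subsets, one of the subsets is rich.*

**Proof.** We may assume $0\in\mathcal X$. For large $n$, choose $s_i\in B^*$ and $u:\{-1,1\}^n\to\mathcal X$ so that the functions $f_i:=\langle s_i,u\rangle$ satisfy $n^{-1}\sum_i\mathbb E[\sigma_if_i]\ge3R/4$. Since $|f_i|\le d$, the set $V:=\{i:\mathbb E[\sigma_if_i]\ge R/2\}$ has at least $nR/(4d)$ elements.

Let $J$ be a uniformly random $m$-element subset of $V$. For $j\in J$,
$$\mathbb E[f_j\mid\sigma_i,\ i\in J]=\mathbb Ef_j+\sigma_j\,\mathbb E[\sigma_jf_j]+q_j .$$
Here $q_j$ collects the Walsh terms of $f_j$ whose index sets lie in $J$ but not in $\{j\}$. Given $j\in J$, any index set not contained in $\{j\}$ lies in $J$ with probability at most $m/|V|$. By Parseval's identity, $\sum_{j\in J}\|q_j\|_2^2$ has mean at most $m^2d^2/|V|$. Also $\|q_j\|_\infty^2\le2^m\|q_j\|_2^2$. So for large $n$ some $J$ has $\|q_j\|_\infty\le R/4$ for all $j\in J$. Then (4.1) holds with $t_j:=\mathbb Ef_j$ and $x_\theta:=\mathbb E[u\mid(\sigma_j)_{j\in J}=\theta]$.

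If a rich set is the union of $l$ subsets, then for each $m$ one of them contains $x_\theta$ for at least $2^m/l$ patterns $\theta$. By the Sauer-Shelah lemma, these patterns take all possible values on a set of coordinates whose size tends to infinity with $m$. One subset occurs for infinitely many $m$, and it is rich. ∎

**Proof of Theorem 4.1 continued.** We first show that (iii) fails. For every $m$ fix $s_{m,j}$ and $t_{m,j}$ as in (4.1). On the countable set of triples $(m,j,\pm1)$ put
$$G(x,(m,j,\pm1)):=[\gamma\mp(\langle s_{m,j},x\rangle-t_{m,j})]_+ .$$
Each of these functions is 1-Lipschitz and vanishes somewhere on $\mathcal X$, so $G$ is normalized. Given $N$, take $m=2N$, draw $\theta$ uniformly, and let $P$ be uniform on the triples $(m,j,\theta_j)$. Then $\vartheta=\rho(0)$. At least half of the indices $j$ are unobserved. For each of them, the loss of any estimator, averaged over $\theta_j$, is at least $\gamma$. By (F3) the mean error is at least $\gamma/2$.

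To show that (ii) fails we need a single distribution. We construct functionals $v_{k,j}\in B^*$, $j\le2k$, and points $x_{k,A}\in\mathcal X$, $A\subset\{1,\dots,2k\}$, such that
$$\langle v_{k,j},x_{k,A}\rangle\le0\ \ (j\in A),\qquad\langle v_{k,j},x_{k,A}\rangle\ge\tfrac78\gamma\ \ (j\notin A),\qquad\langle v_{k,j},x_{k',A}\rangle\le\tfrac38\gamma\ \ (k'\ne k).\tag{4.2}$$
Start with $Y_0:=\mathcal X$. At stage $k$ we have a rich set $Y_{k-1}$ and the finite set $F$ of points chosen earlier. Take $s_j,t_j,x_\theta$ as in (4.1) for $Y_{k-1}$, with $m$ large. Split $Y_{k-1}$ into finitely many pieces on each of which every $s_j$ oscillates by at most $\gamma/4$. Let $Y_k$ be a rich piece, and fix $y\in Y_k$.

The vectors $(t_j,(\langle s_j,x\rangle)_{x\in F\cup\{y\}})$ lie in a cube whose size and dimension are bounded independently of $m$. For large $m$, some $4k$ of them are within $\gamma/4$ of one another in every coordinate. Arrange their indices in $2k$ pairs $(j,j')$, and let $v_{k,1},\dots,v_{k,2k}$ be the functionals $(s_j-s_{j'})/2$. These are at most $\gamma/8$ on $F$ and at most $3\gamma/8$ on $Y_k$. Patterns $\theta$ with opposite signs within each pair provide points $x_{k,A}\in Y_{k-1}$ satisfying the first two relations of (4.2). All later points lie in $Y_k$, so the third relation holds too.

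Let the coordinates $\xi(k)$ be independent and uniform on $\{1,\dots,2k\}$, and put
$$G(x,\xi):=\sup_k\big[\langle v_{k,\xi(k)},x\rangle-\tfrac38\gamma\big]_+ .$$
This loss vanishes identically at $x_{1,\{1,2\}}$. Hence it is normalized and $\vartheta=\rho(0)$. For a sample of size $N$ choose $x_I:=x_{N,A}$ with $A=\{\xi_i(N):i\in I\}$. By (4.2), $x_I$ has zero loss on its subsample, so it is an exact solution.

At least half of the indices $j\le2N$ differ from all of $\xi_1(N),\dots,\xi_N(N)$. For each such $j$ we have $\langle v_{N,j},\bar x_N\rangle\ge7\gamma/8$. By (F3), $g(\bar x_N)\ge\vartheta+\gamma/4$ for every $N$ and every sample. ∎

When $\mathcal X$ is the unit ball of $X$, condition (i) says that $X$ does not contain the spaces $\ell_1^n$ uniformly [6, Chapter 13]. Some nonreflexive spaces have this property [10]. The unit ball of an infinite dimensional Hilbert space is not compact and has $R_N\le N^{-1/2}$. The unit ball of $c_0$ contains no $\ell_1$-sequence and has $R_N=1$. So the conditions for solutions, for averaged solutions and for optimal values are all different.

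**Example 4.1** Let $\mathcal X\subset C[0,1]$ consist of the continuous nondecreasing decision rules with values in $[0,1]$. This set is not weakly compact. The function $S$ is convex and weak* lower semicontinuous in each argument, so in (1.3) it suffices to use point evaluations. The supremum over $\mathcal X$ is then bounded by the maximum of a simple random walk, and Doob's inequality gives $R_N\le2/\sqrt N$. By Theorem 3.1, for every normalized loss the averaged $\varepsilon$-solution of the $\mathsf{AVaR}_\alpha$ problem has mean error at most
$$\varepsilon+44\,\lfloor(1-\alpha)N\rfloor^{-1/2}.$$

No bounded uniformly convex regularizer exists on this set. Take $2^n$ rules rising from 0 to 1 on successive disjoint intervals, and average them over dyadic blocks. The averages form a binary tree of depth $n$ in which each internal node is the midpoint of two children at distance one. A uniformly convex function has oscillation at least a fixed positive multiple of $n$ on this tree.

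Finally, the $2^N$ terms of (1.2) can be sampled. In a Hilbert space, the average over $m$ independent random subsamples is within $d/\sqrt m$ of $\bar x_N$ in mean. For normalized losses $g$ is 1-Lipschitz, so by (3.1) solving $m=N$ subsample problems adds at most $3R_N$ to the bounds of Section 3. In other spaces more subsamples may be needed.

## References

[1] F. Albiac and N.J. Kalton, *Topics in Banach Space Theory*, Springer, New York, 2006.

[2] Z. Artstein and R.J.-B. Wets, Consistency of minimizers and the SLLN for stochastic programs, *Journal of Convex Analysis*, 2 (1995), 1–17.

[3] O. Bousquet and A. Elisseeff, Stability and generalization, *Journal of Machine Learning Research*, 2 (2002), 499–526.

[4] L. Breiman, Bagging predictors, *Machine Learning*, 24 (1996), 123–140.

[5] D. Carmon, R. Livni and A. Yehudayoff, The sample complexity of ERMs in stochastic convex optimization, *Proceedings of AISTATS*, 2024.

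[6] J. Diestel, H. Jarchow and A. Tonge, *Absolutely Summing Operators*, Cambridge University Press, 1995.

[7] V. Feldman, Generalization of ERM in stochastic convex optimization: the dimension strikes back, *Advances in Neural Information Processing Systems*, 29 (2016).

[8] V. Feldman and J. Vondrák, Generalization bounds for uniformly stable algorithms, *Advances in Neural Information Processing Systems*, 31 (2018).

[9] H. Föllmer and A. Schied, *Stochastic Finance: An Introduction in Discrete Time*, Third Edition, de Gruyter, Berlin, 2011.

[10] R.C. James, A nonreflexive Banach space that is uniformly nonoctahedral, *Israel Journal of Mathematics*, 18 (1974), 145–155.

[11] V. Krätschmer, A. Schied and H. Zähle, Comparative and qualitative robustness for law-invariant risk measures, *Finance and Stochastics*, 18 (2014), 271–295.

[12] K.G. Larsen, Bagging is an optimal PAC learner, *Proceedings of COLT*, 2023.

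[13] J. Milz and T.M. Surowiec, Asymptotic consistency for nonconvex risk-averse stochastic optimization with infinite dimensional decision spaces, arXiv:2207.14756.

[14] H.P. Rosenthal, A characterization of Banach spaces containing $\ell^1$, *Proceedings of the National Academy of Sciences USA*, 71 (1974), 2411–2413.

[15] A. Ruszczyński and A. Shapiro, Optimization of convex risk functions, *Mathematics of Operations Research*, 31 (2006), 433–452.

[16] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, Learnability, stability and uniform convergence, *Journal of Machine Learning Research*, 11 (2010), 2635–2670.

[17] A. Shapiro, Consistency of sample estimates of risk averse stochastic programs, *Journal of Applied Probability*, 50 (2013), 533–541.

[18] J.A. Soloff, R.F. Barber and R. Willett, Bagging provides assumption-free stability, *Journal of Machine Learning Research*, 25 (2024).

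[19] J.A. Soloff, R.F. Barber and R. Willett, Stability via resampling: statistical problems beyond the real line, preprint, 2024.

[20] N. Srebro, K. Sridharan and A. Tewari, On the universality of online mirror descent, *Advances in Neural Information Processing Systems*, 24 (2011).

[21] K. Sridharan, *Learning from an Optimization Viewpoint*, Ph.D. thesis, Toyota Technological Institute at Chicago, 2012.

[22] S.J. Szarek, On the best constants in the Khinchin inequality, *Studia Mathematica*, 58 (1976), 197–208.

[23] M. Talagrand, *Pettis Integral and Measure Theory*, Memoirs of the American Mathematical Society, 307, 1984.

[24] R. van Handel, The universal Glivenko-Cantelli property, *Probability Theory and Related Fields*, 155 (2013), 911–934.
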